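# One Bit per User Is the Approximation Threshold of Multiuser Bit Loading in OFDMA Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study rate adaptive bit loading when $K$ users, each with its own power limit, compete for subcarriers that cannot be shared. For integer bits and arbitrary channel gains, we transform the continuous time-sharing solution in polynomial time into a discrete solution whose sum rate is within $K-1$ bits of the optimum. We also prove that, unless P = NP, no polynomial-time algorithm always comes within $(1-\varepsilon)K$ bits for any fixed $\varepsilon>0$. The approximation threshold is therefore exactly one bit per user. When rates are real and the only power constraints are the users' total limits, the same transform attains 93% of the optimal weighted sum rate, compared with about 63% from submodularity. That problem has no polynomial-time approximation scheme unless P = NP.

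Keywords: Multiuser Bit Loading, OFDMA, Continuous Relaxation, Approximation Threshold, Computational Complexity

## 1. Introduction

A multicarrier transmitter must decide how many bits each subcarrier carries. For a single user the integer optimum is easy to find. Chung and Kim [1] obtain it by rounding the continuous optimum in the order of its fractional parts, and Campello [2] gave an earlier fast method. The study [1] proposes its transform as a building block for harder loading problems. A basic problem of this kind arises in the uplink of orthogonal frequency division multiple access (OFDMA). There, $N$ subcarriers must be divided among $K$ users, and every user has its own power limit. The usual approach lets users time-share the subcarriers and then rounds the result heuristically [3, 4]. An exact and efficient transform cannot be expected, since the problem is strongly NP-hard even with real rates [5]. The question is how much an efficient method has to lose.

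The earlier guarantees known to us are of two types. The first type bounds the gap of the relaxation. This gap becomes negligible relative to the total rate as $N$ grows [6]. For finite $N$, the Shapley–Folkman bounds charge up to $K$ subcarriers with their nonconvexity, which grows with the signal to noise ratio (SNR) [7]. The second type is multiplicative. Water-filling is submodular [8], so the ratio $1-1/e\approx0.632$ is attainable for real rates [9], and demand queries improve this by a very small constant [10]. For integer bits, essentially the same ratio follows from the theory of separable assignment [11].

The goal of this study is to determine the unavoidable loss. For integer bits we show that it is exactly one bit per user, assuming P ≠ NP (Theorems 1 and 2). The upper bound does not depend on $N$, the SNR or the gains. For real rates, with total power limits only, we raise the ratio to 0.93 and show under the same assumption that it cannot approach 1 (Theorems 3 and 4).

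Our subcarrier assignment is the slot rounding of Shmoys and Tardos [12], whose randomized form has been applied to other nonlinear objectives in [13, 14]. That rounding may exceed the power limits. The contribution here is the analysis of restoring those limits, together with the hardness results.

Section 2 states the models. Section 3 treats integer bits, and Section 4 treats real rates.

## 2. Multiuser Bit Loading Problems

Let $U=\{1,\dots,K\}$ be the users and $S=\{1,\dots,N\}$ the subcarriers. Sending $x$ bits per symbol on subcarrier $i$ costs user $u$ the power
$$f_{ui}(x)=a_{ui}(2^x-1),$$
where $a_{ui}$ is the SNR gap divided by the gain to noise ratio. User $u$ has power limit $P_u$ and weight $w_u$. All data are positive rational numbers, and $K$ is part of the input.

**Problem (RA):**
$$\max\ \sum_{u\in U}w_u\sum_{i\in S}x_{ui}$$
$$\text{s.t.}\quad \sum_{i\in S}f_{ui}(x_{ui})\le P_u,\quad u\in U,\tag{1}$$
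$$x_{ui}\,x_{vi}=0,\quad u\ne v,\ i\in S,\tag{2}$$
$$x_{ui}\in\{0,1,2,\dots\},\quad u\in U,\ i\in S.\tag{3}$$

For $K=1$ this is the rate adaptive problem of [1].

**Problem (WF)** is obtained by replacing (3) with $x_{ui}\ge0$. It is still a discrete problem because of (2). Once the subcarriers are assigned, each user solves it by water-filling.

We write OPT for the optimal value of the problem under discussion. When all weights equal 1, the objective is called the *sum rate*.

Both problems are relaxed by time-sharing. A *mode* $m$ of user $u$ consists of a subcarrier $i(m)$ and a power $p_m>0$. Its rate is $x_m=\log_2(1+p_m/a_{u,i(m)})$. A *continuous solution* gives each user a finite set $M_u$ of modes, with shares $y_m\ge0$ such that
$$\sum_{u\in U}\ \sum_{m\in M_u:\,i(m)=i}y_m\le1\quad(i\in S),\qquad \sum_{m\in M_u}y_mp_m\le P_u\quad(u\in U).\tag{4}$$
Its rate for user $u$ is $R_u=\sum_{m\in M_u}y_mx_m$.

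Let RA(C) be the problem of maximizing $\sum_uw_uR_u$ subject to (4), using the modes with integer rate and $p_m\le P_u$. Let WF(C) be the same problem with real rates allowed. Their optimal values bound those of RA and WF from above.

## 3. Transform Method for RA Problem

### 3.1 From a Continuous Solution to Subcarrier Assignments

In RA(C), the pair $(u,i)$ has at most $\log_2(1+P_u/a_{ui})$ modes. So RA(C) is a linear program of polynomial size. The following transform applies to its optimal solution, and to any other continuous solution.

**[Algorithm TF]**

Input: a continuous solution with rational shares and powers.

1. For each user, sort the modes of positive share by nonincreasing power. Lay them on $[0,\infty)$, starting at 0, as consecutive intervals of lengths $y_m$, closed on the left and open on the right. Call $[j-1,j)$ the user's *slot* $j$.
2. Form a bipartite multigraph between all slots and the subcarriers. If mode $m$ meets a slot, join that slot to $i(m)$ by an edge whose value is the length of the intersection.
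3. Write the vector of edge values as a convex combination of matchings.
4. For each matching, give every user the subcarriers matched to its slots, and solve the $K$ single-user loading problems.

Output: the resulting feasible solutions, with the coefficients of Step 3 as their probabilities.

The edge values sum to at most 1 at every slot and, by (4), at every subcarrier. The bipartite matching polytope is integral, so Step 3 can be done in polynomial time with polynomially many matchings [12, 15]. Step 4 uses single-user integer loading for RA and water-filling for WF. All expectations below refer to the output distribution.

Fix a user $u$, and let $n=\max\{1,\lceil\sum_{m\in M_u}y_m\rceil\}$. A matching selects at most one mode in each of the slots $1,\dots,n$. The selected modes lie on distinct subcarriers. We use the following notation:

- $q_j$ is the power of the mode selected in slot $j$, or 0 if there is none.
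- $t_j$ is the power of the mode covering the point $j$, or 0 if there is none.

The $q_j$ are random and the $t_j$ are not. Put
$$Z=\sum_{j=1}^nq_j,\qquad Y=\sum_{j=1}^n(q_j-t_j),\qquad \eta=\mathbb E\,Y.$$

**Lemma 1:** The selected modes of user $u$ have expected total rate $R_u$, and $\mathbb EZ=\sum_{m\in M_u}y_mp_m\le P_u$. Moreover, with probability one,
$$q_1\ge t_1\ge q_2\ge t_2\ge\dots\ge q_n\ge t_n=0,\tag{5}$$
$$0\le Y\le q_1,\qquad Z-\mathbb EZ=Y-\eta.\tag{6}$$

**Proof:** Mode $m$ is selected with probability $y_m$, which gives both expectations.

Every mode meeting slot $j+1$ has power at most $t_j$, so $q_{j+1}\le t_j$. If $t_j>0$, slot $j$ is completely covered. It is then matched with probability one, and all its modes have power at least $t_j$. No mode covers the point $n$. This proves (5).

By (5), $Y\ge0$ and $Y=q_1-\sum_{j<n}(t_j-q_{j+1})\le q_1$. Finally, $Z-Y$ is constant. □

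### 3.2 A Loss of Less than One Bit per User

Discarding the mode in slot 1 would restore the power limit, but it could cost arbitrarily many bits. We instead lower that mode by an amount that depends on $Y/\eta$, a quantity of mean one.

**Theorem 1:** Apply TF to a continuous solution whose modes have integer rates. Every output solution is feasible for RA, and the expected rate of each user $u$ exceeds $R_u-1$. Consequently, a deterministic polynomial-time algorithm finds a solution of RA with value greater than
$$\mathrm{OPT}-\sum_{u\in U}w_u.$$
For the sum rate, its value is at least $\mathrm{OPT}-(K-1)$.

**Proof:** Step 4 is optimal for each user, so it suffices to exhibit one good loading of the assigned subcarriers. Fix $u$ and start from the selected modes.

If $Y\le\eta$, then $Z\le P_u$ by Lemma 1. We change nothing and put $\ell=0$. If $\eta=0$, this happens with probability one and there is no loss. So assume $\eta>0$.

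If $Y>\eta$, put
$$\ell=\lceil\log_2(Y/\eta)\rceil .$$
Remove $\ell$ bits from the mode in slot 1, or all its bits if it has fewer. Since $f_{ui}(x-1)\le f_{ui}(x)/2$, its power falls to at most $2^{-\ell}q_1\le q_1\eta/Y$. By (6), the saving is at least
$$q_1\Big(1-\frac\eta Y\Big)\ge Y-\eta\ge Z-P_u.$$
The new loading therefore satisfies (1).

When $Y>\eta$ we have $\ell\le2^{\ell-1}<Y/\eta$. Thus $\ell\le Y/\eta$ always, and the inequality is strict whenever $Y>0$. Hence
$$\mathbb E\,\ell<\mathbb EY/\eta=1,$$
which proves the statement for each user.

Now apply TF to an optimal solution of RA(C), and keep the best output solution. Its value is at least the expected value, which exceeds $\sum_uw_u(R_u-1)\ge\mathrm{OPT}-\sum_uw_u$. For unit weights, both this value and OPT are integers. □

**Remark:** For $K=1$ the algorithm is exact. Theorem 1 also holds with bit caps or power masks on individual subcarriers. The forbidden modes are omitted from RA(C), Step 4 respects the caps, and removing bits never violates them.

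**Remark:** Alternating among the output solutions over time brings every user within one bit of $R_u$ on average, while (1)–(3) hold in every symbol. No single solution can do this for all users in general. Two identical users competing for one strong subcarrier show why.

### 3.3 One Bit per User Cannot Be Improved

A *cover* of a hypergraph is a set of vertices that meets every edge. We use the following theorem of Dinur, Guruswami, Khot and Regev [16].

*For every fixed $k\ge3$ and sufficiently small fixed $\gamma>0$, it is NP-hard to distinguish $k$-uniform hypergraphs that have a cover with at most a fraction $1/(k-1)+\gamma$ of the vertices from those in which every cover has at least a fraction $1-\gamma$ of the vertices.*

Their construction has vertex weights. These are removed in the standard way, by copying vertices in proportion to their weights and taking all copies of each edge.

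**Theorem 2:** Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm always finds a solution of RA with sum rate at least $\mathrm{OPT}-(1-\varepsilon)K$. This holds even when all power limits are equal, the $a_{ui}$ take only two values, and some optimal solution has at most two bits on each subcarrier.

**Proof:** Take a hypergraph with $K$ vertices and $M\ge1$ edges, and let $c^*$ be the size of its smallest cover. The users are the vertices, each with power limit $2M$. There is one *edge subcarrier* for each edge, and there are $2MK$ *plain subcarriers*. With $\delta=1/(3M)$, set
$$a_{ui}=\begin{cases}(1+\delta)/3,&\text{if } i \text{ is an edge containing } u,\\ 1,&\text{otherwise.}\end{cases}$$
We claim that
$$\mathrm{OPT}=2MK+M-c^*.\tag{7}$$

*Upper bound.* Say that $u$ *holds* an edge if $u$ belongs to that edge and is assigned its subcarrier. The $b$-th bit on a subcarrier costs additional power $2^{b-1}a_{ui}$. On a held edge, the first two bits each cost less than 1, and together they cost $1+\delta$. Every other bit available to the user costs at least 1.

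A user that holds $j$ edges and sends $x$ bits therefore spends at least $x-j(1-\delta)$. Since $x$ is an integer,
$$x\le2M\quad\text{if } j=0,\qquad x\le2M+j-1\quad\text{if } j\ge1.\tag{8}$$

Suppose that $M'$ edges are held in total, and let $C$ be the set of users holding at least one. By (8), the sum rate is at most $2MK+M'-|C|$. Adding to $C$ one vertex from each remaining edge gives a cover, so $c^*\le|C|+M-M'$. This proves "$\le$" in (7).

*Lower bound.* Assign each edge to one of its vertices in a smallest cover, and give every user $2M$ plain subcarriers. A user with $j=0$ loads one bit on each plain subcarrier. A user with $j\ge1$ loads two bits on each held edge and one bit on each of $2M-j-1$ plain subcarriers. Its power is $2M-1+j\delta\le2M$. Every user attains (8), and at most $c^*$ users have $j\ge1$. This proves (7).

*The gap.* With $k$ large and $\gamma$ small in the theorem of [16], it is NP-hard to distinguish $c^*\le\varepsilon K/3$ from $c^*\ge(1-\varepsilon/3)K$. Put $T=2MK+M-K$. In the first case, an algorithm with the stated guarantee returns at least $T+2\varepsilon K/3$ bits. In the second case, no solution has more than $T+\varepsilon K/3$ bits. The algorithm would separate the two cases. □

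**Remark:** Theorem 2 applies to every polynomial-time algorithm. A stronger relaxation or a better rounding cannot lower the constant 1 in Theorem 1, unless P = NP.

## 4. Transform Method for WF Problem

In this section rates are measured in nats, unless stated otherwise.

### 4.1 Optimal Solution for WF(C) Problem

The rate is concave in the power, so one mode for each pair $(u,i)$ suffices. In the variables $y_{ui}$ and $e_{ui}=y_{ui}p_{ui}$, the problem WF(C) is the convex program
$$\max\ \sum_{u,i}w_u\,y_{ui}\ln\Big(1+\frac{e_{ui}}{a_{ui}y_{ui}}\Big)$$
$$\text{s.t.}\quad\sum_uy_{ui}\le1,\qquad\sum_ie_{ui}\le P_u,\qquad0\le e_{ui}\le P_uy_{ui}.$$
A term with $y_{ui}=0$ is read as zero. The last constraint prevents a user from exceeding its power limit during a short time share, and our proof depends on it.

**Lemma 2:** Fix the shares. If $\sum_iy_{ui}\le1$, the powers $p_{ui}=P_u$ are optimal for user $u$. Otherwise optimal powers are
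$$p_{ui}=\min\{P_u,\ \max\{\mu_u-a_{ui},0\}\},\tag{9}$$
where $\mu_u>0$ satisfies $\sum_iy_{ui}p_{ui}=P_u$.

**Proof:** The first case is immediate. In the second, $\sum_iy_{ui}p_{ui}$ rises continuously with $\mu_u$ from 0 to a value above $P_u$, so $\mu_u$ exists. The powers (9) satisfy the KKT conditions with multiplier $1/\mu_u$. □

For rational shares, $\mu_u$ can be taken rational and is found by sorting the breakpoints of (9).

### 4.2 Transform Method for WF Problem

Put
$$\kappa=\frac2{29},\qquad h(x)=-\ln(1-x)-x\quad(x<1).$$
For $x\le0$ we have $h(x)\le x^2/2$. On $[0,1)$ we have $h(x)=\sum_{k\ge2}x^k/k$. There $h$ is increasing, convex and superadditive, and $h(\sigma x)\le\sigma^2h(x)$ for $0\le\sigma\le1$.

**Lemma 3:**

(a) If $0<D<1$ and $\tau=1-D/4$, then
$$h(D^2/4)+\Big(1-\frac D{4\tau^2}\Big)h(\tau D)\le\frac{D^2}2 .$$

(b) If $0\le x<1$, then $x\le\sqrt{2\kappa x}+\sqrt{2\kappa\,(x+h(x))}$.

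**Proof:** (a) We first show that
$$h(x)\le\tfrac12x^2(1-x)^{-2/3},\qquad0\le x<1.\tag{10}$$
The power series of $2h(x)/x^2$ and of $(1-x)^{-2/3}$ both start with 1. The ratios of their consecutive coefficients are $(k+2)/(k+3)$ and $(k+2/3)/(k+1)$, respectively. The second ratio is at least the first for all $k\ge0$, which gives (10).

Next, $1-\tau D=(1-D/2)^2$. The binomial series, whose remaining terms are positive, gives
$$(1-D/2)^{4/3}\ge V:=1-\frac{2D}3+\frac{D^2}{18},\qquad 0<V\le1.$$
Also
$$0<\tau^2-\frac D4=V-\frac D{12}+\frac{D^2}{144}\le V-\frac{11D}{144}.$$
Hence (10) yields
$$\Big(1-\frac D{4\tau^2}\Big)h(\tau D)\le\frac{D^2}2\cdot\frac{\tau^2-D/4}{V}\le\frac{D^2}2\Big(1-\frac{11D}{144}\Big).$$
Since $(4/3)^{2/3}<11/9$, (10) also yields
$$h(D^2/4)\le\frac{D^4}{32}\cdot\frac{11}9\le\frac{D^2}2\cdot\frac{11D}{144}.$$
Adding the two bounds proves (a).

(b) The case $x=0$ is trivial. For $0<x<1$, let
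$$g(x)=\frac{-\ln(1-x)}x=\int_0^1\frac{dt}{1-tx}.$$
The claim is that $\psi(x)=1+\sqrt{g(x)}-\sqrt{29x/4}$ is nonnegative. As an integral of log-convex functions, $g$ is log-convex. Thus $\sqrt g$ is convex, and so is $\psi$.

At $x=0.82$, to four decimals, $\sqrt g$ has value 1.4461 and derivative 1.4608, while $\sqrt{29x/4}$ has value 2.4382 and derivative 1.4867. So $\psi(0.82)>0.007$ and $-0.03<\psi'(0.82)<0$. The tangent at this point gives $\psi(x)>0.007-0.03\cdot0.18>0$ on $(0,1)$. □

**Theorem 3:** Take any feasible rational shares for WF(C), choose the powers by Lemma 2, and apply TF. The expected rate of every user $u$ is at least $\frac{27}{29}R_u$. Consequently, a deterministic polynomial-time algorithm finds a solution of WF with value at least $0.93\,\mathrm{OPT}$.

**Proof:** Fix a user and drop its index. If its total share is at most 1, it receives at most one mode, of power $P$, and nothing is lost.

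Otherwise, divide all powers, all $a_i$ and $P$ by $\mu$. Rates are unchanged, and now $\mu=1$. Discard the pairs with zero share or zero power. By (9), every remaining mode has $p_i\le P$ and $a_i+p_i\le1$, with $a_i+p_i=1$ unless $p_i=P$.

Since $\sum_iy_ip_i=P$, the remaining modes have total share at least 1, and those with $p_i=P$ have total share at most 1. So slot 1 is always matched, and only its mode can have $a_i+p_i<1$.

*A lower bound on $R$.* A mode with $a_i+p_i=1$ has rate $p_i+h(p_i)$. Let $a$ be the coefficient of the mode selected in slot 1. Its rate is $q_1+h(q_1)+\xi$, where
$$\xi=\ln(1+q_1/a)+\ln(1-q_1)\ge0.$$

Let $B=\sum_jh(t_j)$. By (5), the intervals $[t_j,q_j]$ lie in $[0,1)$ and do not overlap. Their total length is $Y$. Since $h'$ is increasing,
$$\sum_jh(q_j)-B=\sum_j\int_{t_j}^{q_j}h'(x)\,dx\ge h(Y).$$
Lemma 1 and $\mathbb EZ=P$ now give
$$R\ge P+\mathbb E\,h(Y)+B+\mathbb E\,\xi.\tag{11}$$

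*Restoring the power limit.* Let $D=Z-P=Y-\eta$. Then $\mathbb ED=0$ and $D\le Y\le q_1<1$. We construct powers of total $P$ for which the rate loss $\Lambda$, relative to the selected modes, satisfies
$$\Lambda\le D+\frac{D^2}2+\kappa\xi+\frac{B}{4}\max\{D,0\}.\tag{12}$$
On a mode with $a_i+p_i=1$, lowering the power by $d$ loses exactly $d+h(d)$. This also holds for negative $d$.

If $D=0$, we change nothing. If $D<0$, we add the unused power to slot 1. Here $q_1\le Z<P$, so $a+q_1=1$ and $\Lambda=D+h(D)\le D+D^2/2$.

Suppose that $D>0$. Put $\Delta=D^2/4$ and $\tau=1-D/4$, so that $\Delta+\tau D=D$. Lower $q_1$ by $\Delta$. Lower every other $q_j$ by $\sigma q_j$, where
$$\sigma=\frac{\tau D}{Z-q_1}.$$
Since $q_1\le P$, we have $Z-q_1\ge D$ and therefore $\sigma\le\tau$. Also $\Delta\le q_1^2/4$. All powers stay nonnegative, and their total is $P$.

The slots $j\ge2$ lose $\tau D+Q$, where $Q=\sum_{j\ge2}h(\sigma q_j)$. Superadditivity gives $Q\le h(\tau D)$. The inequalities $q_j\le t_{j-1}$ give $Q\le\tau^2B$. Averaging these bounds, with weight $D/(4\tau^2)\in(0,1)$ on the second, gives
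$$Q\le\Big(1-\frac D{4\tau^2}\Big)h(\tau D)+\frac{DB}4.\tag{13}$$

For slot 1, write $q=q_1$ and consider
$$\varphi(z)=\ln\frac{z+q}{z+q-\Delta}-\kappa\ln\Big(1+\frac qz\Big),\qquad0<z\le1-q.$$
Its derivative is nonnegative exactly when $\kappa q\,(z+q-\Delta)/z\ge\Delta$. The left side decreases in $z$, so it suffices to check $z=1-q$. There the condition reads $\kappa q\ge\Delta\,(1-(1-\kappa)q)$. It holds because
$$\Delta\,(1-(1-\kappa)q)\le\frac q4\cdot q\,(1-(1-\kappa)q)\le\frac q{16(1-\kappa)}\le\kappa q,$$
where the last step uses $16\kappa(1-\kappa)=864/841>1$.

Thus $\varphi(a)\le\varphi(1-q)$. This says that slot 1 loses at most $\Delta+h(\Delta)+\kappa\xi$. Together with (13) and Lemma 3(a), it proves (12).

*Taking expectations.* Since $0\le Y<1$, we have $\operatorname{Var}Y\le1/4$. Hence $\mathbb E\max\{D,0\}=\frac12\mathbb E|D|\le1/4$, and (12) gives
$$\mathbb E\Lambda\le\tfrac12\operatorname{Var}Y+\kappa\,\mathbb E\xi+\frac B{16}.\tag{14}$$

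Let $c=\sqrt{2\kappa P}$. If $Y\le c$, then $(Y-c)^2\le2\kappa P$. If $Y>c$, then Lemma 3(b) and $Y\le q_1\le P$ give $(Y-c)^2\le2\kappa(P+h(Y))$. Therefore
$$\operatorname{Var}Y\le\mathbb E(Y-c)^2\le2\kappa\,(P+\mathbb E\,h(Y)).$$
Since $1/16<\kappa$, comparing (14) with (11) yields $\mathbb E\Lambda\le\kappa R$. Water-filling in Step 4 does at least as well as the powers constructed here. The expected rate is thus at least $\frac{27}{29}R$.

*The algorithm.* The ellipsoid method [15] finds feasible rational shares for WF(C) with relative error at most $10^{-4}$ in polynomial time. Apply Lemma 2 and TF, and select the best output solution to the same relative accuracy. The ratio obtained is at least $\frac{27}{29}(1-10^{-4})^2>0.93$. □

**Remark:** The same distribution loses at most $(\log_2e)/e<0.531$ bits per user in expectation. To see this, follow the proof of Theorem 1, but multiply $q_1$ by $\eta/Y$ when $Y>\eta$. The loss is at most $\log_2(Y/\eta)\le\frac{\log_2e}{e}\cdot\frac Y\eta$ bits. The full one-bit barrier of Theorem 2 therefore depends on the bits being integers.

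### 4.3 A Limit on the Ratio

In three-dimensional matching we are given disjoint sets $A_1,A_2,A_3$ of size $n$ and a family of triples in $A_1\times A_2\times A_3$. A matching is a set of disjoint triples. Petrank [17] proved the following.

*There are constants $d$ and $\gamma>0$ such that, when every element lies in between 1 and $d$ triples, it is NP-hard to distinguish instances with a matching of size $n$ from those in which every matching has size at most $(1-\gamma)n$.*

The reduction below adapts a scheduling construction of Lenstra, Shmoys and Tardos [18].

**Theorem 4:** There is a constant $\rho<1$ such that, unless P = NP, no polynomial-time algorithm always attains a fraction $\rho$ of the optimal sum rate of WF. This holds even if $P_u=1$ and $a_{ui}\in\{1,2,3\}$ for all $u$ and $i$.

**Proof:** The users are the $K\le dn$ triples. There are two kinds of subcarriers:

- Each element of $A_2\cup A_3$ has one *element subcarrier*, with $a_{ui}=2$ for the triples containing that element.
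- Each $v\in A_1$ that lies in $d_v$ triples has $d_v-1$ *spare subcarriers*, with $a_{ui}=1$ for those triples.

All other coefficients equal 3. Call $i$ *useful* to $u$ if $a_{ui}<3$.

By water-filling, a user with $k\ge1$ useful spares has rate $k\ln(1+1/k)$. A user with no useful spare and $k\in\{1,2\}$ useful element subcarriers has rate $k\ln(1+1/(2k))$. A user with nothing useful has rate below $1/3$.

Let $\theta=2\ln(5/4)-0.04=0.4062\ldots$ Give each element subcarrier the price $0.02$, and each spare the price $\ln2-\theta=0.2868\ldots$ A user's *surplus* is its rate minus the prices of the useful subcarriers assigned to it.

Call a user *regular* if these subcarriers are exactly one spare, or exactly its two element subcarriers. A regular user has surplus $\theta$. Every other user has surplus at most $\theta-0.02$:

| Useful subcarriers assigned | Surplus |
|---|---|
| none | below $1/3$ |
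| one element subcarrier only | $\ln(3/2)-0.02<0.3855$ |
| one spare and at least one element subcarrier | at most $\theta-0.02$ |
| two spares, with any element subcarriers | below $2\ln(3/2)-0.57<0.25$ |
| three or more spares, with any element subcarriers | below $1-0.86$ |

Let $b$ be the number of irregular users plus the number of subcarriers not assigned to a user for whom they are useful. Let $T$ be $K\theta$ plus the sum of all prices. Then the sum rate is at most $T-0.02\,b$, and
$$T=2n\ln(5/4)+(K-n)\ln2\le dn.$$

A matching of size $n$ gives a solution of value $T$. Its triples take their element subcarriers, and every other triple takes one spare.

Conversely, consider any solution. For all but at most $b$ elements $v\in A_1$, all triples containing $v$ are regular and all spares of $v$ are usefully assigned. For each such $v$, exactly one of these triples has its two element subcarriers. The triples so obtained form a matching of size at least $n-b$.

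If every matching has size at most $(1-\gamma)n$, it follows that $b\ge\gamma n$ and $\mathrm{OPT}\le(1-0.02\gamma/d)\,T$. Any $\rho$ strictly between $1-0.02\gamma/d$ and 1 proves the theorem. □

## 5. Conclusion

We have determined how far the exact single-user transform extends to users with individual power limits and exclusive subcarriers. With integer bits, a polynomial-time transform loses less than one bit per user, and no smaller constant is attainable unless P = NP. With real rates and total power limits only, the same transform attains 93% of the optimum, and an approximation scheme would imply P = NP. The best ratio for real rates, between 0.93 and the constant of Theorem 4, remains open.
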